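# THE PRICE OF PRESERVING ORIENTATION: NO SPECTRAL RESHAPING OF MOMENTUM BEATS SGD ONLINE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Muon and many of its successors change the singular values of a momentum matrix and keep its singular vectors. Geometric-Steering Muon (GS-Muon) was motivated by the intuition that this inherited orientation is a handicap in online fine-tuning. We determine how large the handicap is. Consider streams of $m\times n$ gradients, with $m$ large, on which one-sided Shampoo has dimension-free regret $O(\sqrt T)$. We prove that the best worst-case regret of an orientation-preserving method is $\min\{\sqrt{nT},T\}$ up to a factor $T^{o(1)}$, which is the rate of plain SGD. The lower bound holds for every momentum schedule, allows weight decay and Nesterov momentum, and survives even if the singular values are chosen with knowledge of the future. We also determine what rotation achieves with limited memory. For arbitrary orthogonally equivariant updates with memory $\tau$, a class that contains GS-Muon, the optimal regret is $\min\{\sqrt{nT},T/\sqrt\tau\}$ up to the same factor. On smooth, noise-free streams, the resulting gap in cumulative squared gradient norm is $n^{1-o(1)}$ against $O(1)$.

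## 1 INTRODUCTION

Muon updates a weight matrix along an approximate polar factor of its momentum (Jordan et al., 2024). It can be viewed as Shampoo (Gupta et al., 2018) with the accumulated preconditioner removed (Bernstein & Newhouse, 2024). Much subsequent work refines the map applied to the singular values, using better polynomials, fractional powers or smoothed sign functions (Amsel et al., 2026; Dong & Sawin, 2026; Li & Tsuchiya, 2026). These designs all keep the singular vectors of the momentum.

The GS-Muon paper (Anonymous, 2026) questions this shared feature. It observes that Newton–Schulz iterations cannot repair a stale orientation, calls the discrepancy an *orientation gap*, and rotates the update toward the current gradient. Its theory does not establish that rotation is needed: its regret bounds are smallest when steering is switched off. Two questions remain. Could a sufficiently good spectral rule and momentum schedule make rotation unnecessary? If not, is steering by recent gradients enough?

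A negative answer has to cover a large design space. A spectral rule has $n$ free coefficients per round, which may depend on the whole history. With long momentum, the spectrum also carries information about which directions receive large gradients, and this is the information a preconditioner uses.

Our contributions are as follows.

- **Preserving orientation forfeits the advantage over SGD.** For every momentum schedule, we construct a stream in which each gradient is almost orthogonal to every singular pair of every earlier momentum matrix, although one fixed direction correlates with all the gradients. This gives regret $\min\{\sqrt{nT},T\}/T^{o(1)}$ for all orientation-preserving methods at once (Theorem 5.3).
- **Rotation needs long memory.** For arbitrary equivariant steering with memory $\tau$, we prove upper and lower bounds that match up to $T^{o(1)}$. Such methods improve on the SGD rate only when $\tau$ exceeds about $T/n$ (Theorem 5.5).
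- **The gap appears in the criterion used for GS-Muon.** It persists for cumulative squared gradients of smooth convex losses with a common minimizer (Theorem 5.7).

## 2 RELATED WORK

**Online Learning with Matrix Geometry.** Online gradient descent, called SGD below, has regret governed by Frobenius norms (Zinkevich, 2003). One-sided Shampoo replaces these by $\operatorname{tr}(\sum_tG_t^\top G_t)^{1/2}$ for comparators in the spectral ball (An et al., 2025; Xie et al., 2025). Jiang et al. (2026) obtain adaptive guarantees by perturbing or augmenting the momentum. Li & Tsuchiya (2026) show that finite Newton–Schulz, and more general smooth spectral maps, have sublinear discounted regret without such changes. Their tuned bound carries the square root of the rank. We show that this factor in the static regret cannot be removed by any spectral map.

**Lower Bounds for Muon and Momentum.** The closest negative results concern particular update rules. Jiang et al. (2026) observe that exact-polar Muon corresponds to follow-the-leader, and Parshakova et al. (2026) show that it can fail on convex Lipschitz objectives. Zhang & Lin (2026) treat row-normalized variants, and Sahu et al. (2026) treat momentum SGD under drift. These results leave open that another spectral rule succeeds. In the other direction, Tao et al. (2026) separate Muon from SGD on a fixed smooth stochastic objective. Our theorem shows that no comparable worst-case separation holds on online streams.

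**Sources of the Technique.** Defeating gradient-span methods with orthogonal gradients is classical (Nemirovski & Yudin, 1983). Here the gradients must also be orthogonal to nonlinear functions of earlier momenta, a condition resembling the weak martingales of Nelson (1970). Our first construction uses the classical fact that the Cauchy law is the spectral measure of the Ornstein–Uhlenbeck process. Singh (2026) uses symmetry to classify memoryless updates, and we use a related argument for several inputs. Our upper bounds come from known algorithms. The contribution is the lower bounds.

## 3 PRELIMINARIES

### 3.1 ONLINE FINE-TUNING AND REGRET

Let $W_t\in\mathbb R^{m\times n}$, with $m\ge n$, be the displacement from the pretrained weights, so $W_1=0$. In round $t$ the learner plays $W_t$, suffers a convex loss $F_t(W_t)$, and observes $G_t=\nabla F_t(W_t)$. Losses are not revisited. We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product and $\|\cdot\|_*$ for the nuclear norm. We study

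$$
\mathrm{Reg}_T=\sup_{\|U\|_{\rm op}\le1}\sum_{t=1}^T\big(F_t(W_t)-F_t(U)\big),
\qquad
\mathcal R_T=\sum_{t=1}^T\|\nabla F_t(W_t)\|_F^2 .
$$

The second quantity is the criterion of Anonymous (2026).

### 3.2 ORIENTATION-PRESERVING METHODS

Fix $\nu\in[0,2]$, let $M_0=0$, and set

$$
M_t=\beta_tM_{t-1}+G_t,\qquad N_t=M_t+\nu G_t, \tag{1}
$$

where $\beta_t\in[0,1]$ is chosen before $G_t$ is revealed. Ordinary momentum has $\nu=0$. Muon's Nesterov option, with constant $\beta\ge1/2$, corresponds to $\nu=1/\beta$.

**Definition 3.1.** Let $N_s=\sum_{i=1}^n\sigma_{s,i}u_{s,i}v_{s,i}^\top$ be a thin singular value decomposition. A method is *orientation-preserving* if

$$
W_t\in\mathcal S_t:=\operatorname{span}\{u_{s,i}v_{s,i}^\top:\ s<t,\ i\le n\}\quad\text{for all }t.
$$

This includes every recursion $W_{t+1}=(1-\lambda_t)W_t-\sum_id_{t,i}u_{t,i}v_{t,i}^\top$ with arbitrary real coefficients. Exact Muon, any Newton–Schulz polynomial, spectral powers, clipping and rank truncation are examples. A method may also average its iterates or revise all its earlier coefficients. Since (1) is invertible, $\mathcal S_t$ contains all past gradients.

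### 3.3 STEERING WITH BOUNDED MEMORY

A map $\Psi$ of several $m\times n$ matrices is *equivariant* if $\Psi(PA_1R,\dots,PA_kR)=P\,\Psi(A_1,\dots,A_k)R$ for all orthogonal $P$ and $R$.

**Definition 3.2.** Let $1\le\tau\le T$ be an integer. A *steering method with memory $\tau$* uses a constant $\beta\le1-1/\tau$ and plays

$$
W_t=\sum_{s<t}\Psi_{t,s}(M_s,G_s,G_{s-1},\dots,G_{s-\tau+1}),
$$

where the $\Psi_{t,s}$ are arbitrary equivariant maps and $G_s=0$ for $s\le0$. For this class, $\mathcal S_t$ denotes the linear space of all such sums.

The Newton–Schulz step, the tangent step $G-X\operatorname{sym}(X^\top G)$ and Frobenius normalization are all equivariant. Hence GS-Muon has memory $\lceil1/(1-\beta)\rceil$, for any steering strength. Sliding-window Shampoo is another example.

## 4 METHODS

### 4.1 FROM AN ORIENTATION GAP TO A LOWER BOUND

We seek a stream for which each $G_t$ is almost orthogonal to $\mathcal S_t$, while a fixed $U$ satisfies $\langle G_t,U\rangle\le-\gamma$ in every round. On the linear losses $\langle G_t,\cdot\rangle$, the learner then gains nothing and the comparator gains $\gamma T$.

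The columns of our matrices lie in mutually orthogonal subspaces, so the singular values are the column norms. Many columns receive small gradients that carry the signal. A few receive large gradients. When columns of both kinds have equal momentum norm, a spectral rule must move them together. We arrange that the loss on the few cancels the gain on the many. A preconditioner escapes because it remembers which columns have received large gradients.

### 4.2 A SPIRAL FOR LONG MOMENTUM

Suppose that $\beta_t=1$ and $\nu=0$. Give a column the planar momentum $t^{1+\mathrm i\xi}$, where $\xi$ is Cauchy distributed across columns. Every column has norm $t$, so spectral reshaping reduces to a step size. Since $\mathbb E\cos(\xi\log(t/s))=s/t$ for $s\le t$, the gradients are mutually orthogonal. A column moves at speed at most about $\min\{1+|\xi|,T\}$, whose mean is only logarithmic. The momentum therefore grows at nearly the full available speed, yet no orientation-preserving method benefits.

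### 4.3 A LADDER FOR SHORT MOMENTUM

When $\beta_t=0$, large and small gradients have different singular values, so another mechanism is needed. We arrange the columns in levels of increasing magnitude and decreasing number. A column alternates between a *quiet* state, with the norm of the level below, and a *loud* state, with its own norm. Its loud gradients penalize the movement it acquired while quiet.

A loud gradient puts only a fraction $\theta$ of its length in the penalizing direction. Its penalty has order $\theta$, while the correlation it offers the learner has order $\theta^2$. The next level cancels that smaller correlation, and $O(\log\log T)$ levels suffice.

For a general schedule, we cut time into intervals on which momentum decays little. A Kronecker product uses the spiral within intervals and the ladder between them. Appendix A gives the constructions in full.

## 5 REGRET ANALYSIS

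**Assumption 5.1 (Matrix gradient bound).** There is a matrix $Q\succeq0$ with $\operatorname{tr}Q\le1$ and $G_t^\top G_t\preceq Q^2$ for all $t$.

This implies $\|G_t\|_F\le\|G_t\|_*\le1$. Under this assumption, one-sided Shampoo has regret at most $6\sqrt T$ without knowing $Q$ (Lemma A.4).

**Assumption 5.2 (Polynomially bounded iterates).** For a fixed $a\ge1$, the learner satisfies $\|W_t\|_{\rm op}\le T^a$.

Throughout, $m\ge n(T+1)$, $T$ is sufficiently large in terms of $a$, and

$$
\Lambda=\exp\big(C(\log\log T)^2\big)=T^{o(1)},
$$

where $C$ depends only on $a$.

**Theorem 5.3 (The price of preserving orientation).** *For every momentum rule (1), there are linear losses satisfying Assumption 5.1 on which every orientation-preserving method satisfying Assumption 5.2 has*

$$
\mathrm{Reg}_T\ \ge\ \frac{\min\{\sqrt{nT},\,T\}}{2\Lambda}.
$$

*If the schedule $(\beta_t)$ is fixed in advance, so are the losses. Conversely, SGD with a suitable step size has regret at most $\min\{\sqrt{nT},T\}$ under Assumption 5.1.*

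**Remark 5.4.** For a fixed schedule, one stream defeats every admissible sequence $W_t\in\mathcal S_t$. Randomization, knowledge of $Q$ and knowledge of future losses do not help. At $n=T$ the regret is $T^{1-o(1)}$, so no such method has a dimension-free guarantee $O(T^{1-c})$ with $c>0$. Each $N_t$ in the construction has distinct positive singular values, so the result does not depend on a convention for the decomposition.

**Theorem 5.5 (The price of bounded memory).** *For every $\tau$ and $\beta\le1-1/\tau$, there is a fixed sequence of linear losses satisfying Assumption 5.1 on which every steering method with memory $\tau$ satisfying Assumption 5.2 has*

$$
\mathrm{Reg}_T\ \ge\ \frac{\min\{\sqrt{nT},\,T/\sqrt\tau\}}{2\Lambda}.
$$

*Conversely, some method in this class has regret at most $12\min\{\sqrt{nT},T/\sqrt\tau\}$ under Assumption 5.1.*

**Remark 5.6.** With $\beta=0.95$, GS-Muon has $\tau=20$. Up to the factor $2\Lambda$, its worst-case regret is therefore at least SGD's bound once $T\ge20n$. Within this class, dimension-free regret of order $\sqrt T$ requires memory $T^{1-o(1)}$.

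**Theorem 5.7 (Smooth, noise-free streams).** *Let $n\le T$. Consider an orientation-preserving method, or a steering method with memory $\tau\le T/n$, satisfying Assumption 5.2. There are nonnegative convex losses with*

$$
\|\nabla F_t(W)-\nabla F_t(W')\|_*\le\|W-W'\|_{\rm op},
$$

*all vanishing at one matrix $U$ with $\|U\|_{\rm op}\le1$, on which*

$$
\sum_{t=1}^TF_t(W_t)\ge\frac n{8\Lambda^2},\qquad \mathcal R_T\ge\frac n{8\Lambda^4}.
$$

*On the same losses, one-sided Shampoo has total loss at most $24$ and $\mathcal R_T\le49$.*

**Remark 5.8.** If $T$ is polynomial in $n$, both lower bounds are $n^{1-o(1)}$. They are consistent with the bounds of Anonymous (2026), which require a finite sup-norm variation budget. These streams present a different example in each round and have no such budget.

## 6 CONCLUSION

The orientation gap is a limitation of the whole class of spectral rules. On worst-case streams, every such rule loses essentially a factor $\sqrt{\min\{n,T\}}$ to a method that rotates its updates. Steering can recover this factor only with long memory.

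The results concern adversarially ordered, one-pass streams with many rows, and they make no claim about typical language-model data. They do not cover replay, error feedback, or mixtures of very different long momentum time scales. We leave open the removal of $\Lambda$, and the power of current-gradient steering when the momentum itself lasts for nearly the whole horizon.

## A THEORETICAL ANALYSIS

### A.1 SEPARATED FAMILIES

Write $A^{(i)}$ for column $i$ of $A$. A finite family $(A_k)$ is *separated* if there are mutually orthogonal subspaces $\mathcal H_i$ with $A_k^{(i)}\in\mathcal H_i$ for all $k$ and $i$. Then every $A_k^\top A_l$ is diagonal. The *cost* of the family is

$$
\sum_i\max_k\|A_k^{(i)}\|.
$$

A family of cost $c$ satisfies $A_k^\top A_k\preceq Q^2$ for a diagonal $Q\succeq0$ of trace $c$.

A *witness* is a matrix $B$ with $B^{(i)}\in\mathcal H_i$ and $\|B^{(i)}\|\le1$ for all $i$. In particular, $\|B\|_{\rm op}\le1$. The family has *margin* at least $\mu$ if some witness satisfies $\langle A_k,B\rangle\ge\mu\cdot\text{cost}$ for every $k$.

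Margins are invariant under scaling. For two separated families, the Kronecker products $A_k\otimes A'_l$ form a separated family. Costs multiply, and the product of the witnesses shows that the margin is at least the product of the margins.

We may describe columns in any real Hilbert space. Replacing each $\mathcal H_i$ by the span of the columns it contains, and projecting the witness, gives ordinary matrices with the same properties.

### A.2 LEMMAS

**Lemma A.1 (Spiral).** *Let $\nu\in[0,2]$, let $w$ be a power of two, and let $1\le p\le w$ be an integer. There is a separated family $\Gamma_1,\dots,\Gamma_w$ with $p$ columns such that:*

1. *$\langle\Gamma_k,\Gamma_l\rangle=0$ for $k\ne l$;*
2. *every column of $\Phi_k:=\sum_{l\le k}\Gamma_l+\nu\Gamma_k$ has norm $k$;*
3. *the margin is at least $\sqrt{p/w}\,\big/\big(684(1+\log_2w)^2\big)$.*

*Proof.* **Scalar parameters.** Put $\lambda=(1+\nu)^{-2}\in[1/9,1]$ and $y_0=h_0=0$. For $k\ge1$ define

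$$
y_k=(1-\lambda)y_{k-1}+\lambda k^2,\qquad h_k=y_k-y_{k-1}=\lambda(k^2-y_{k-1}).
$$

Then $h_k=(1-\lambda)h_{k-1}+\lambda(2k-1)$, so $k/9\le h_k\le2k$. Let

$$
\epsilon_k=\frac{\nu(1+\nu)h_k}{k^2}=\frac{\nu}{1+\nu}\Big(1-\frac{y_{k-1}}{k^2}\Big).
$$

We have $0\le\epsilon_k\le\min\{1,12/k\}$. The sequence $\epsilon_k$ is nonincreasing, because

$$
\frac{y_{k-1}}{k^2}=\sum_{r\ge1}\lambda(1-\lambda)^{r-1}(1-r/k)_+^2
$$

is nondecreasing in $k$.

**Construction.** Let $\xi$ be standard Cauchy, and let $\zeta$ be independent and uniform on $(0,1)$. Identify $\mathbb C$ with $\mathbb R^2$, and take orthonormal vectors $f_1,\dots,f_w$ orthogonal to this plane. Define the random unit vectors

$$
Z_k=\begin{cases}k^{\mathrm i\xi},&\zeta>\epsilon_k,\\ f_k,&\zeta\le\epsilon_k.\end{cases}
$$

For $k<l$, monotonicity of $\epsilon_k$ and the Cauchy characteristic function give

$$
\mathbb E\langle Z_k,Z_l\rangle=(1-\epsilon_k)\,k/l. \tag{2}
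$$

Set $\Xi=\max\{1+|\xi|,25/\zeta\}$. This variable has a continuous law, and $\Pr(\Xi>x)\le27/x$. Partition the probability space into cells $\Omega_1,\dots,\Omega_p$ of probability $1/p$, in decreasing order of $\Xi$.

Let column $i$ of $\Phi_k$ be the element $\sqrt p\,kZ_k\mathbf 1_{\Omega_i}$ of $L^2$. It has norm $k$. With $\Phi_0=\Gamma_0=0$, define

$$
\Gamma_k=\frac1{1+\nu}(\Phi_k-\Phi_{k-1})+\frac\nu{1+\nu}\Gamma_{k-1}. \tag{3}
$$

Summing (3) gives $\Phi_k=\sum_{l\le k}\Gamma_l+\nu\Gamma_k$. This proves item 2.

**Orthogonality.** By (2), for $k<l$,

$$
\tfrac1p\langle\Phi_k,\Phi_k\rangle=y_{k-1}+(1+\nu)^2h_k,\qquad
\tfrac1p\langle\Phi_k,\Phi_l\rangle=y_{k-1}+(1+\nu)h_k .
$$

Let $D$ be the lower triangular matrix with $1+\nu$ on the diagonal and $1$ below it. The displayed Gram matrix equals $D\operatorname{diag}(h)D^\top$. Since $\Phi=D\Gamma$ and $D$ is invertible, the Gram matrix of $(\Gamma_k)$ is $p\operatorname{diag}(h)$. This proves item 1.

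**Cost.** We claim that

$$
\|kZ_k-(k-1)Z_{k-1}\|\le\min\{2w,\Xi\}.
$$

The bound $2w$ and the case $k=1$ are immediate. If $\zeta>\epsilon_{k-1}$, both points lie on the curve $x\mapsto x^{1+\mathrm i\xi}$, whose speed is at most $1+|\xi|$. Otherwise $k-1\le12/\zeta$, and the distance is at most $2k-1\le25/\zeta$.

On $\Omega_i$ with $i\ge2$, we have $\Xi\le27p/(i-1)$. For the first cell,

$$
p\,\mathbb E\min\{2w,\Xi\}^2\le p\int_0^{2w}2x\,\frac{27}x\,dx=108pw.
$$

These estimates bound the columns of $\Phi_k-\Phi_{k-1}$ uniformly in $k$. Because (3) is a convex combination, they also bound the columns of $\Gamma_k$. The cost is therefore at most

$$
\sqrt{108pw}+27p(1+\ln p)\le38\sqrt{pw}\,(1+\log_2w).
$$

**Witness.** Let $B$ be the average of $2^{-r}\Phi_{2^r}$ over $0\le r\le\log_2w$. Each $\langle\Gamma_k,\Phi_l\rangle$ is nonnegative, and is at least $ph_k\ge pk/9$ when $l\ge k$. The term with $k\le2^r<2k$ gives $\langle\Gamma_k,B\rangle\ge p/(18(1+\log_2w))$. Dividing by the cost proves item 3. ∎

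**Lemma A.2 (Ladder).** *Let $q=2^L$ with $L\ge1$, let $J=\lceil\log_2(2L)\rceil$, and let $E\ge1$. There is a separated family $Y_0,\dots,Y_{E-1}$ with at most $3(9L^2)^Jq$ columns and margin at least*

$$
\frac1{32L^2J\sqrt{\lceil E/q\rceil}}
$$

*with the following property. For each $e$, the columns are partitioned into sets $I_{e,0},\dots,I_{e,J}$, and*

$$
Y_e=\sum_{j=0}^J\frac{P_{e,j}}{r_j},\qquad \langle Y_{e'},P_{e,j}\rangle=0\quad\text{for all }e'\ne e\text{ and all }j. \tag{4}
$$

*Here $r_j>0$, and $P_{e,j}$ has unit columns on $I_{e,j}$ and zero columns elsewhere.*

*Proof.* First suppose that $E=q$.

**Parameters.** For $0\le j\le J$, let $\phi_j=q^{-2^{j-J-1}}$. Then $\phi_{j+1}=\phi_j^2$, $\phi_0\in[1/2,1]$ and $\phi_J^2=1/q$. Put

$$
\kappa_j=\lceil8L^2/\phi_j\rceil,\qquad r_J=1,\qquad r_{j-1}=\kappa_jr_j,\qquad \theta_0=\phi_0/(4L).
$$

For $0\le\ell<L$, set $d_{0,\ell}=\theta_0^2$. For $1\le j\le J$, define

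$$
\theta_{j,\ell}=d_{j-1,\ell}+\frac{L-1-\ell}{\kappa_j},\qquad
d_{j,\ell}=\sum_{\ell'>\ell}\theta_{j,\ell'}^2-\frac{\theta_{j,\ell}}{\kappa_j}. \tag{5}
$$

We claim that

$$
|\theta_{j,\ell}|\le\frac{\phi_j}{4L},\qquad |d_{j,\ell}|\le\frac{\phi_j^2}{8L}. \tag{6}
$$

The second bound holds for $j=0$. Given it for $j-1$, each term of $\theta_{j,\ell}$ has absolute value at most $\phi_j/(8L)$. Consequently $|d_{j,\ell}|\le\phi_j^2/(16L)+\phi_j^2/(32L^3)$, which completes the induction.

**Columns.** Each column lives in its own copy of a space with orthonormal vectors $\pi_0,\dots,\pi_{q-1},f_0,\dots,f_{q-1}$. There are three kinds of column in $Y_e$.

- Level $0$ consists of $r_0$ columns equal to $\big(\theta_0\pi_0+\sqrt{1-\theta_0^2}\,f_e\big)/r_0$.
- Level $j\in\{1,\dots,J\}$ has $r_j$ columns for each pair $(\ell,b)$ with $0\le\ell<L$ and $b\in\{0,1\}$. Such a column is *quiet* if bit $\ell$ of $e$ equals $b$, and *loud* otherwise. With $\pi=\pi_{\lfloor e/2^{\ell+1}\rfloor}$, its value is
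$$
\frac{\pi}{r_{j-1}}\ \text{ when quiet},\qquad
\frac{-\theta_{j,\ell}\,\pi+\sqrt{1-\theta_{j,\ell}^2}\,f_e}{r_j}\ \text{ when loud}.
$$
- One final column is a unit vector $z_e$. For $e\ne e'$, let $\ell(e,e')$ be their highest differing bit, and require $\langle z_e,z_{e'}\rangle=-d_{J,\ell(e,e')}$. By (6), these numbers have absolute value at most $1/q$. The prescribed Gram matrix is diagonally dominant, so the vectors exist.

Let $I_{e,j}$ be the set of columns of norm $1/r_j$. This determines $P_{e,j}$.

**Orthogonality.** Fix $e\ne e'$ and write $\ell=\ell(e,e')$. For a column labelled $(\ell',b)$, there are three cases.

- If $\ell'<\ell$, the vectors $\pi$ differ, so its values at $e$ and $e'$ are orthogonal.
- If $\ell'=\ell$, the vector $\pi$ is the same and the states are opposite.
- If $\ell'>\ell$, both $\pi$ and the state are the same.

For each $\ell'$, exactly one value of $b$ is loud at $e$. For $j\ge1$, the loud level-$j$ columns therefore contribute

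$$
\sum_{\ell'>\ell}\theta_{j,\ell'}^2-\frac{r_j}{r_{j-1}}\theta_{j,\ell}=d_{j,\ell}
$$

to $\langle Y_{e'},P_{e,j}\rangle$. For $j=0$, level $0$ contributes $d_{0,\ell}$.

If $j<J$, the remaining members of $I_{e,j}$ are the quiet columns of level $j+1$. By (5), they contribute

$$
\frac{L-1-\ell}{\kappa_{j+1}}-\theta_{j+1,\ell}=-d_{j,\ell}.
$$

If $j=J$, the only remaining member is the final column, which contributes $-d_{J,\ell}$. This proves (4).

**Size and margin.** We have $r_0\le(9L^2)^J\prod_{j=1}^J\phi_j^{-1}\le(9L^2)^Jq$. Since $\kappa_j\ge8L^2$, the number of columns is $r_0+2L\sum_{j\ge1}r_j+1\le3r_0$. The cost is $2+2LJ\le4LJ$. The witness with $\pi_0$ in every level-$0$ column and zero elsewhere has inner product $\theta_0\ge1/(8L)$ with each $Y_e$.

For general $E$, let $k=\lceil E/q\rceil$ and take orthonormal vectors $g_0,\dots,g_{k-1}$. Use the matrices $Y_{e\bmod q}\otimes g_{\lfloor e/q\rfloor}$, and tensor the witness with $k^{-1/2}\sum_ig_i$. This preserves (4) and divides the margin bound by $\sqrt k$. ∎

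**Lemma A.3 (Hard streams).** *Let $\delta=T^{-a-2}$, and let*

$$
\gamma=\Lambda^{-1}\min\{\sqrt{n/T},1\}\quad\text{for Definition 3.1},\qquad
\gamma=\Lambda^{-1}\min\{\sqrt{n/T},\tau^{-1/2}\}\quad\text{for Definition 3.2}.
$$

*In either case, there are a stream $(G_t)$ satisfying Assumption 5.1 and a matrix $U$ with $\|U\|_{\rm op}\le1$ such that, for every $t$,*

$$
\langle G_t,U\rangle\le-\gamma,\qquad |\langle G_t,W\rangle|\le\delta\|W\|_{\rm op}\quad\text{for all }W\in\mathcal S_t. \tag{7}
$$

*Given the fixed parameters, $G_t$ depends on the learner only through $\beta_1,\dots,\beta_t$.*

*Proof.* We construct a separated *ideal stream* $(G_t^0)$ of cost at most $1/4$, a witness $B$, and an actual stream $G_t=G_t^0+\mathcal E_t$ such that

$$
\langle G_t^0,B\rangle\ge2\gamma,\qquad \|\mathcal E_t\|_*\le\delta,\qquad G_t^0\perp\mathcal S_t. \tag{8}
$$

Here $\mathcal S_t$ is computed from the actual stream.

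These properties suffice. For large $T$ we have $\delta\le\gamma$, so (7) holds with $U=-B$. Let $Q_0$ be the diagonal bound for the ideal stream, and put $Q^2=2Q_0^2+2\sum_t\mathcal E_t^\top\mathcal E_t$. Then $G_t^\top G_t\preceq Q^2$. Subadditivity of $\operatorname{tr}\sqrt{\cdot}$ gives $\operatorname{tr}Q\le\sqrt2(1/4+T\delta)\le1$.

Set $K=\lceil\log_2(2T/\delta)\rceil+2=O(\log T)$. Given a power of two $n_0\in[2,T]$, each construction below uses at most $n_0\Lambda_0$ columns, where $\Lambda_0=\exp(O((\log\log T)^2))$ is independent of $n_0$.

Assume for now that $\min\{n,T\}\ge2\Lambda_0$, and take the largest power of two $n_0\le\min\{n,T\}/\Lambda_0$. Unused columns of the ideal stream are zero. Each column will range over a space of dimension at most $T$. Since $m\ge n(T+1)$, we can also reserve for each column its own spare unit vector, orthogonal to all these spaces.

**Part I: orientation-preserving methods.**

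*Step 1: episodes and colors.* Round $1$ starts the first episode. If the current episode began at $t_0$, a new one begins at the first $t$ with $\prod_{r=t_0+1}^t\beta_r<1/2$.

Split each episode into *segments*. For $w=1,2,4,\dots$, its $w$-segment consists of its rounds numbered $w,\dots,2w-1$, as far as they exist. The *color* of a segment is the pair formed by $w$ and the episode number modulo $K$. There are $\chi=K(1+\lfloor\log_2T\rfloor)$ colors, and a color with parameter $w$ has at most $\lfloor T/w\rfloor$ segments.

At least $K-1$ complete episodes separate two segments of the same color. If $s$ lies in the earlier segment and $t$ is at or after the start of the later one, then

$$
\prod_{r=s+1}^t\beta_r\le2^{1-K}. \tag{9}
$$

*Step 2: the ideal stream.* Give each color its own block of rows and columns. For a color with parameter $w$, take the spiral with $p=\min\{w,n_0\}$ and the ladder with $q=2n_0/p$ and $E=\lfloor T/w\rfloor$. Choose $c>0$ so that the family $c\,Y_e\otimes\Gamma_k\otimes I_2$ has cost $1/(4\chi)$. This family has $Ew\le T$ members and at most $12(9L^2)^Jn_0$ columns, which gives the stated dimension bounds.

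Suppose that $t$ is round $k$ of segment $e$ of this color, with segments numbered from zero. If the segment began at $t_1$, put $b_t=\prod_{r=t_1+1}^t\beta_r\in[1/2,1]$. Define

$$
G_t^0=c\,b_t\,Y_e\otimes\Gamma_k\otimes I_2
$$

in this block, and zero elsewhere. The total cost is at most $1/4$.

Let $B$ be the direct sum of the product witnesses. We have

$$
\frac wp\Big\lceil\frac Eq\Big\rceil\le\frac wp+\frac T{2n_0}\le\frac{2T}{n_0}.
$$

Lemmas A.1 and A.2 therefore give $\langle G_t^0,B\rangle\ge\sqrt{n_0/T}\,/(\log T)^{O(1)}$. This is at least $2\gamma$ when $C$ is large enough.

*Step 3: groups of equal singular values.* Define $N_s^0$ by applying (1) to the ideal stream and retaining, in each block, only the contribution of the latest segment that has begun. By (9), the discarded terms have nuclear norm at most $T2^{-K-1}$.

In the block active at time $s$, the matrix $N_s^0$ is a multiple of $Y_e\otimes\Phi_k\otimes I_2$. Group its columns according to the sets $I_{e,j}$. By Lemma A.1, the columns in each group have equal norm. After normalization they form

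$$
P=P_{e,j}\otimes(\Phi_k/k)\otimes I_2 .
$$

This matrix is orthogonal to every later ideal gradient. Within the same segment, $\langle\Gamma_{k'},\Phi_k\rangle=0$ for $k'>k$. In later segments of the same color, (4) applies. Other colors occupy other blocks.

In an inactive block that has already been used, $N_s^0$ has the form $Y_e\otimes A\otimes I_2$, where $A$ is a linear combination of the $\Gamma_k$. Form one group for each set $I_{e,j}$ and each nonzero column of $A$. Its columns have equal norm, and its normalized matrix has the form $P=P_{e,j}\otimes A'\otimes I_2$. All later gradients in this block have ladder index greater than $e$, so (4) applies again.

Thus every group satisfies

$$
\langle G_t^0,P\rangle=0\quad\text{for all }t>s. \tag{10}
$$

*Step 4: choosing singular vectors.* The factor $I_2$ divides a group into $d$ pairs of columns. On this group, $P^\top G_t^0$ is diagonal and constant on each pair. By (10), its trace is zero.

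Identify these $2d$ coordinates with $\mathbb C^d$. The discrete Fourier vectors and their multiples by $\mathrm i$ form a real orthonormal basis. Each basis vector $v$ puts squared mass $1/d$ on every pair. With $u=Pv$, we obtain

$$
u^\top G_t^0v=v^\top P^\top G_t^0v=\frac{\operatorname{tr}(P^\top G_t^0)}{2d}=0\quad\text{for all }t>s. \tag{11}
$$

For a zero column of $N_s^0$, let $v$ be its coordinate vector and let $u$ be its spare vector. Then $u^\top G_t^0v=0$ as well. These $n$ pairs give a thin singular value decomposition of $N_s^0$.

Increase its singular values, by at most $2^{-K}$ in total, so that they become distinct and positive. Call the result $N_s$. Its rank-one factors $uv^\top$ are now unique, and each is orthogonal to all later ideal gradients.

*Step 5: the actual stream.* Let $(G_t)$ be the unique stream for which (1) outputs $(N_t)$. Step 4 gives $G_t^0\perp\mathcal S_t$.

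Apply (1) to $\mathcal E_t=G_t-G_t^0$, and call the results $M_t'$ and $N_t'$. Steps 3 and 4 give $\|N_t'\|_*\le T2^{-K}$. Since

$$
M_t'=\frac{N_t'+\nu\beta_tM_{t-1}'}{1+\nu},
$$

induction gives the same bound for $M_t'$. Hence $\|\mathcal E_t\|_*=\|M_t'-\beta_tM_{t-1}'\|_*\le2T2^{-K}\le\delta$. This proves (8). Every choice made at time $t$ uses only $\beta_1,\dots,\beta_t$.

**Part II: steering with memory $\tau$.**

*Step 1: the stream.* Cut time into episodes of length $\tau$, the last possibly shorter. Color them modulo $K$, and give each color its own block. Take the ladder with $q=n_0$ and $E=\lceil T/\tau\rceil$, and take orthonormal vectors $f_1,\dots,f_\tau$.

In round $k$ of episode $e$ of a color, let $G_t^0=c\,Y_e\otimes f_k$ in its block, where $c$ scales this family to cost $1/(4K)$. The one-column family $(f_k)$ has margin $\tau^{-1/2}$, and $\tau\lceil E/n_0\rceil\le\tau+2T/n_0$. Lemma A.2 gives $\langle G_t^0,B\rangle\ge2\gamma$ for large $C$.

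Now number the episodes globally. At the first round $t$ of episode $i+K-1$, let $\mathcal E_t$ be $-\beta M_{t-1}$ restricted to the block of episode $i$. At all other times let $\mathcal E_t=0$. This resets the momentum of that block to zero, and

$$
\|\mathcal E_t\|_*\le\tau\beta^{(K-2)\tau}\le T\exp(2-K)\le\delta.
$$

The reset occurs $\tau$ rounds before the block is next used. It has therefore left the gradient window when that next episode begins.

*Step 2: equivariant outputs.* Fix $s$ and a block that has been used. Let $e$ index its latest episode, of which $k$ rounds have occurred. In this block, each of $M_s,G_s,\dots,G_{s-\tau+1}$ has the form $Y_e\otimes x$ with $x\in V:=\operatorname{span}(f_1,\dots,f_k)$.

For a column $i$ of the block, put $\mathcal K_i=Y_e^{(i)}\otimes V$. For columns not yet used, put $\mathcal K_i=\{0\}$. These subspaces are mutually orthogonal. Let $X$ be the output of any equivariant map of the inputs.

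Negating both the subspace $\mathcal K_i$ and column $i$ fixes all the inputs. It therefore fixes $X$, which forces $X^{(i)}\in\mathcal K_i$.

If $i,i'\in I_{e,j}$, exchange columns $i$ and $i'$, and exchange $Y_e^{(i)}\otimes x$ with $Y_e^{(i')}\otimes x$ for every $x\in V$. The second operation is orthogonal because the two columns have equal norm. Together the operations fix the inputs, and hence fix $X$.

It follows that $X$ has the form $\sum_jP_{e,j}\otimes x_j$, with $x_j\in V$, in each used block, and is zero elsewhere. Later ideal gradients in the same episode are orthogonal to $X$ because $f_{k'}\perp V$ for $k'>k$. Those in later episodes are orthogonal by (4). This proves (8).

**Small $n$.** If $\min\{n,T\}<2\Lambda_0$, let the first column of $G_t^0$ be $f_t/4$, with $f_1,\dots,f_T$ orthonormal, and let the other columns vanish. A witness achieves $1/(4\sqrt T)\ge2\gamma$.

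For Definition 3.1, let $N_s^0$ be the exact output of (1). Its first column lies in $\operatorname{span}(f_1,\dots,f_s)$. Use spare vectors for the other columns, then perturb and invert as in Steps 4 and 5. For Definition 3.2, take $G_t=G_t^0$ and apply the negation argument with $\mathcal K_1=\operatorname{span}(f_1,\dots,f_s)$. ∎

The last lemma is the known guarantee for one-sided Shampoo (An et al., 2025; Xie et al., 2025). We include the short proof of the version we use.

**Lemma A.4 (One-sided Shampoo).** *Let $H_t=(n^{-2}I+\sum_{s\le t}G_s^\top G_s)^{1/2}$ and $\|X\|_H^2=\operatorname{tr}(XHX^\top)$. The update*

$$
W_{t+1}=\arg\min_{\|W\|_{\rm op}\le1}\ \langle G_t,W\rangle+\tfrac12\|W-W_t\|_{H_t}^2
$$

*satisfies $\mathrm{Reg}_T\le3+3\operatorname{tr}(\sum_tG_t^\top G_t)^{1/2}$. Under Assumption 5.1, this is at most $6\sqrt T$.*

*Proof.* The optimality condition for the update and Young's inequality give

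$$
\langle G_t,W_t-U\rangle\le\tfrac12\|W_t-U\|_{H_t}^2-\tfrac12\|W_{t+1}-U\|_{H_t}^2+\tfrac12\operatorname{tr}(H_t^{-1}G_t^\top G_t).
$$

The matrices $H_t$ increase in the positive semidefinite order, and $\|W_t-U\|_{\rm op}\le2$. Hence the differences sum to at most $2\operatorname{tr}H_T$. By concavity of $\operatorname{tr}\sqrt{\cdot}$, the last term is at most $\operatorname{tr}H_t-\operatorname{tr}H_{t-1}$. Convexity of $F_t$ now gives regret at most $3\operatorname{tr}H_T$. Subadditivity and monotonicity of $\operatorname{tr}\sqrt{\cdot}$ give both claims. ∎

### A.3 PROOFS OF THE REGRET THEOREMS

*Proof of Theorems 5.3 and 5.5.* Take the corresponding stream from Lemma A.3, and let $F_t(W)=\langle G_t,W\rangle$. Assumption 5.2 and (7) give $F_t(W_t)\ge-T^{-2}$ and $F_t(U)\le-\gamma$. For large $T$,

$$
\mathrm{Reg}_T\ge T\gamma-T^{-1}\ge T\gamma/2,
$$

which proves both lower bounds.

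For the upper bounds, SGD with step size $\eta>0$ satisfies

$$
\sum_t\langle G_t,W_t-U\rangle\le\frac{\|U\|_F^2}{2\eta}+\frac\eta2\sum_t\|G_t\|_F^2\le\frac n{2\eta}+\frac{\eta T}2.
$$

If $n\le T$, the choice $\eta=\sqrt{n/T}$ gives regret at most $\sqrt{nT}$, with $\|W_t\|_{\rm op}\le T$. If $n>T$, the choice $\eta=0$ gives regret at most $T$. SGD belongs to both classes.

Finally, restart the method of Lemma A.4 from zero every $\tau$ rounds. Each iterate is an equivariant function of fewer than $\tau$ preceding gradients, so the method satisfies Definition 3.2. Its regret is at most $6\sqrt\tau\lceil T/\tau\rceil\le12T/\sqrt\tau$. ∎

*Proof of Theorem 5.7.* In both cases, Lemma A.3 supplies matrices $G_t$ and $U$ with $\gamma=\sqrt{n/T}/\Lambda$. Define $\psi$ by

$$
\psi(-\gamma)=0,\qquad \psi'(x)=\min\{(x+\gamma)_+,\gamma/2\},
$$

and let $F_t(W)=\psi(\langle G_t,W\rangle)$. These losses are convex and nonnegative, and they vanish at $U$. They have the stated smoothness because $\psi'$ is $1$-Lipschitz and $\|G_t\|_*\le1$.

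We show by induction that the learner observes the gradient $(\gamma/2)G_t$. Scaling all earlier gradients by the same positive constant does not change $\mathcal S_t$. Hence $|\langle G_t,W_t\rangle|\le T^{-2}\le\gamma/2$, and $\psi'=\gamma/2$ on this interval. Moreover $F_t(W_t)\ge\psi(-\gamma/2)=\gamma^2/8$, which gives the bound on the total loss.

Let $S_t=\sum_{s\le t}G_s$. Since $S_{t-1}\in\mathcal S_t$ and $\|S_{t-1}\|_{\rm op}\le T$, (7) gives

$$
\|S_T\|_F^2\le\sum_t\|G_t\|_F^2+2\delta T^2 .
$$

On the other hand, $\|S_T\|_F\ge|\langle S_T,U\rangle|/\sqrt n\ge\sqrt T/\Lambda$. Thus $\sum_t\|G_t\|_F^2\ge T/(2\Lambda^2)$ for large $T$, and

$$
\mathcal R_T=\frac{\gamma^2}4\sum_t\|G_t\|_F^2\ge\frac n{8\Lambda^4}.
$$

For one-sided Shampoo on the same losses, write its gradients as $\rho_tG_t$ and put $x^2=\sum_t\rho_t^2$. Since $\psi$ is nonnegative and $1$-smooth, $\rho_t^2\le2F_t(W_t)$. Lemma A.4 and $G_t^\top G_t\preceq Q^2$ give

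$$
\frac{x^2}2\le\sum_tF_t(W_t)\le3+3x .
$$

Therefore $x<7$. The total loss is at most $24$, and $\mathcal R_T\le x^2\le49$. ∎
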